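# Soft Control of a Loose Group of Autonomous Agents at a Cost Independent of Its Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Guo showed that one controlled agent, a *shill*, can synchronize a noiseless Vicsek group whose headings start in $[0,\pi)$. We ask how much the shill has to misbehave. Its *lie* at a step is the largest angle between its heading and that of an agent in its range, and the *cost* of a control law is the sum of the lies. As in their work, the shill sees the whole state and may jump. Their law can cost $2n\Delta$ to turn $n$ agents through an angle $\Delta$.

We prove that $\frac{10}{3}\Delta$ suffices for every $n$ and every positive speed, provided the group is *loose*. This means that, left alone, agents with different headings never meet, and agents with equal headings are at least one interaction radius apart. Synchronization is exact and takes a finite, but very long, time. For $\Delta\le\pi/2$ the constant cannot be lowered below 2. A hypothesis on the spacing is needed, since the cost of turning a tight aligned cluster is at least linear in $n$. For $N$ coincident agents, $O(\log N)$ loose companions with the same heading bring the cost back to $O(\Delta)$, and for small turns $\Omega(\log N/\log\log N)$ companions are necessary.

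**Keywords:** Collective Behavior, Soft Control, Vicsek Model, Shill Agent, Control Cost

## I. Introduction

The agents of a self-organized system often follow rules that an outsider cannot rewrite. Han, Li and Guo [1] proposed to steer such a system by *soft control*: one adds an agent which the others take for one of their own, and chooses its behavior freely. Their test case was the flocking model of Vicsek *et al.* [2]. Three questions arise about such a shill.

(I) ***Can one shill steer the group?*** The answer in [1] is yes. If all headings start in $[0,\pi)$, a shill that always pulls the worst agent makes them converge to $\pi$.

(II) ***How much must it deviate from the agents around it?*** We add up its heading deviations over time. This cost cannot be reduced merely by slowing down, since one large push and many small ones cost about the same. One expects a bill proportional to the number $n$ of agents, especially when they do not interact. We show that for loose groups the expectation is wrong. If the worst agent starts at an angle $\Delta$ from the target, the optimal worst-case cost lies between $\min\{2\Delta,\pi\}$ and $\frac{10}{3}\Delta$ for every $n$.

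(III) ***When does the size of the group matter?*** It matters when the agents are crowded. An aligned cluster of diameter at most half the interaction radius has cost $\Omega(n)$. Yet adding agents can lower the cost: a group of $N$ coincident agents becomes cheap to turn once $O(\log N)$ loose companions fly with it.

The idea is to let the ordinary agents turn each other. A slight deflection, followed by a long flight, moves an isolated agent a long way. The shill can therefore arrange encounters at almost no cost. We design an encounter of three agents that averages their headings with unequal weights, $8:5:5$. A chain of these encounters gives five agents most of the total weight, however large the group is.

The law of [1], and the later law of Han and Wang [3] for a shill of bounded speed, work by visiting the agents that have to be turned. Genter, Agmon and Stone [4] bound the influence that added agents have on a flock. Control costs have been studied in other models: Caponigro *et al.* [5] treat sparse controls for the Cucker–Smale system, and Biccari, Ko and Zuazua [6] treat a quadratic cost on fixed linear networks. We know of no earlier bound on the total deviation of a shill that is sublinear in $n$.

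Two of our ingredients have precedents. Changing degrees can give equal-neighbor averaging an exponential bias. This was shown by Cao, Spielman and Morse and by Olshevsky and Tsitsiklis (see [7]), and for random walks by Avin, Koucký and Lotker [8]. In those works the graphs are prescribed, whereas here they must arise from flight at a fixed speed. Collisions on widely separated time scales appear in Chazelle's lower bound on flocking time [9].

Section II defines the model and the cost. Section III treats loose groups, and Section IV crowded ones. Section V discusses what remains open.

## II. The Cost of Soft Control in the Modified Boid Model

We identify the plane with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for its real inner product. Fix a speed $v>0$ and a radius $r>0$. The ordinary agents $j=1,\dots,n$ have positions $x_j(t)$, headings $\theta_j(t)$ and directions $u_j=e^{i\theta_j}$. The shill has index 0. With $N_j(t)=\{k\in\{0,\dots,n\}:|x_k(t)-x_j(t)|\le r\}$, the ordinary agents obey

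$$\theta_j(t+1)=\arg\sum_{k\in N_j(t)}u_k(t),\qquad x_j(t+1)=x_j(t)+v\,u_j(t+1).\tag{1}$$

A vanishing sum leaves the heading unchanged. As in [1], a control law chooses $x_0(t)$ and $\theta_0(t)$ without constraint, knowing the whole state. The shill *touches* $j$ if $0\in N_j(t)$. When it is idle, we place it out of everyone's range.

The *lie* at time $t$ and the *cost* of the law are

$$\ell(t)=\max_{j\text{ touched}}|\theta_0(t)-\theta_j(t)|,\qquad \sum_{t\ge0}\ell(t).\tag{2}$$

Here angles are compared on the circle, and $\ell(t)=0$ if nobody is touched.

We will often need the price of an exact deflection. Suppose that the $d$ ordinary neighbors of an agent, itself included, all have heading $\varphi$. Let $|\delta|<\pi/2$ and $d|\sin\delta|\le1$. Then a shill touching the agent with heading

$$\theta_0=\varphi+\delta+\arcsin(d\sin\delta)\tag{3}$$

gives it the heading $\varphi+\delta$, because $e^{-i(\varphi+\delta)}(de^{i\varphi}+e^{i\theta_0})$ is a positive real number. The lie is $2|\delta|$ if $d=1$, and at most $3d|\delta|$ in general.

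A state of the ordinary agents is

- *aligned* if all headings are equal;
- *separated* if all mutual distances exceed $r$;
- *incoming* if the points $x_j-sv\,u_j$ are separated for every integer $s\ge0$;
- *loose* if, for every integer $s\ge0$, any two of the points $x_j+sv\,u_j$ are at distance greater than $r$ when the two headings differ, and at least $r$ when they agree.

In a loose group left alone, no heading ever changes, so self-organization gives no help. A loose group may be connected, as an aligned patch of the triangular lattice of spacing $r$ shows. Also, suppose the headings are distinct and no relative position is parallel to the corresponding relative velocity. Then the state becomes loose when the positions are dilated enough.

## III. A Case Study: Loose Groups

The *problem* is that of [1]: bring all headings to $\pi$. For initial headings in $[0,\pi)$, put $\Delta=\pi-\min_j\theta_j(0)$.

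Consider first the law $u_\beta$ of [1], where $0<\beta<\pi$. It puts the shill on an agent of least heading $\theta$ and displays $\min\{\theta+\beta,\pi\}$. Take an aligned, separated group. While the agents stay isolated, each step turns one of them by half the lie, and multiplies $\sum_j(\pi-\theta_j)$ by at most $1-\beta/(2\pi n)$. The relative displacements are then bounded independently of the spacing. For wide spacing the agents therefore never meet, and the cost is exactly $2n\Delta$.

More generally, a disc of radius $r$ holds at most five separated points. So any law that turns an aligned group through $\Delta$ without letting two ordinary agents meet costs at least $\frac25n\Delta$. Our law makes them meet.

***Theorem 1.*** *Let $n\ge1$, $v>0$ and $r>0$, and let the initial state be loose. Let $W$ be the length of a shortest arc containing $\pi$ and all initial headings. Then one shill can make every heading exactly $\pi$ in finitely many steps, at cost at most $\frac{10}{3}W$. In particular, for initial headings in $[0,\pi)$ the cost is at most $\frac{10}{3}\Delta$.*

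***Proof.*** A *class* is the set of all agents with a given heading. We first show that any class can be turned through any angle $\gamma$ at cost at most $\frac{10}{3}|\gamma|$, leaving the other headings unchanged and the state loose.

In free flight, $\langle x_j-x_k,u_j\rangle$ grows linearly whenever $\theta_j\ne\theta_k$. Wait until all these quantities exceed $2r$. As long as $j$ flies straight, $\langle x_j-x_k,u_j\rangle$ cannot decrease, whatever $k$ does, because both agents have speed $v$.

Now apply Lemma 2 below to the chosen class. The shill, when active, is within $r$ of a member of the class. Every other agent stays more than $2r$ from all members, so it neither affects the maneuver nor is affected by it. The same inequalities show that the final state is loose.

Turn the class at one end of the arc toward $\pi$ until it reaches the next heading present. Continue with the enlarged class until $\pi$ is reached. Then do the same from the other end. The angles add up to $W$. ∎

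It remains to prove the following lemma.

***Lemma 2.*** *An aligned loose group of any size can be turned through any angle $\gamma$, in finite time and at cost at most $\frac{10}{3}|\gamma|$, so that it ends aligned and loose.*

We need three preparations. The first says that the shape of such a group can be changed almost for free.

***Lemma 3.*** *Let $k$ agents have heading 0 and mutual distances at least $r$. Measure their positions in the moving frame, $z_j=x_j-vt$. Let $y_1,\dots,y_k$ be separated points whose real parts are less than $\min_j\operatorname{Re}z_j-(2k+2)r$. For every $\varepsilon>0$, the shill can bring each agent $j$ to $y_j$, with heading 0, in finite time and at cost less than $\varepsilon$.*

***Proof.*** We move one agent at a time while the others rest in the moving frame. Suppose an agent must go from $p$ to $y$, where $\operatorname{Re}(y-p)<0$. For a large integer $m$, write

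$$1+\frac{y-p}{2mv}=e^{i\mu}\cos\eta ,$$

where $\eta>0$ is of order $m^{-1/2}$ and $\mu=O(1/m)$. Let the agent fly $m$ steps with heading $\mu+\eta>0$, then $m$ steps with heading $\mu-\eta<0$, and then resume heading 0. Its displacement in the moving frame is $2mv(e^{i\mu}\cos\eta-1)=y-p$.

This takes three deflections. By (3), their total cost tends to 0 as $m\to\infty$. The shill makes the first from the point $p+ir$, and the other two from the agent's own position.

We must check that no resting agent is disturbed. The route lies on a ray from $p$ in the direction $ie^{i(\mu+\eta)/2}$ and a ray from $y$ in the direction $ie^{i(\mu-\eta)/2}$. Both directions tend to $i$. Consider a resting agent at $q$, with $m$ large.

(a) If $|\operatorname{Re}(p-q)|>r$, then $q$ is more than $r$ from the first ray and from $p+ir$. If $|\operatorname{Re}(y-q)|>r$, it is more than $r$ from the second ray.

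(b) Suppose $|p-q|\ge r$, and either $\operatorname{Im}q<\operatorname{Im}p$, or the imaginary parts agree and $\operatorname{Re}q>\operatorname{Re}p$. Then $\langle p-q,\,ie^{i(\mu+\eta)/2}\rangle>0$. So every point of the first ray other than $p$ is more than $r$ from $q$. Also $|p+ir-q|>r$.

(c) If $|y-q|>r$ and $\operatorname{Im}q\le\operatorname{Im}y$, then $q$ is more than $r$ from the upward vertical ray at $y$, and hence from the second ray.

First move agent $j$ to the real point $f_j=\min_l\operatorname{Re}z_l-2rj$, the minimum being over the starting positions. Take the agents in order of decreasing imaginary part, and break ties by increasing real part. Cases (a) and (b) cover all resting agents. Then move each agent from $f_j$ to $y_j$, in order of increasing $\operatorname{Im}y_j$. Cases (a) and (c) apply.

Thus the shill touches only the moving agent, and that agent has no other ordinary neighbor while its heading is nonzero. ∎

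Next we define three *operations* on a vector of headings. Here $h_0>0$ is a small constant depending only on $v$ and $r$.

- **Turn.** At most five agents with a common heading are turned through $\delta$, where $|\delta|<\pi/2$. The price is $2|\delta|$.
- **Pair merge.** Two headings $a,b$ with $0<|a-b|<h_0$ are both replaced by $(a+b)/2$. The price is 0.
- **Triple merge.** Let $0<|a-b|<h_0$ and $c=b+\kappa(a-b)$, where $0<\kappa\le\frac14$. The headings $a,b,c$ of agents $A,B,C$ are all replaced by $F(a,b,c)$. This is the common heading produced by one update (1) on the path $B$–$A$–$C$, followed by one update on the triangle. The price is 0.

Put $h=|a-b|$. The update on the path gives

$$a'=\frac{a+b+c}{3}+O(h^2),\qquad b'=\frac{a+b}{2},\qquad c'=\frac{a+c}{2},$$

and therefore

$$F(a,b,c)=\frac{8a+5b+5c}{18}+O(h^2).\tag{4}$$

***Lemma 4.*** *If $h_0$ is small enough, then for every operation there is an incoming state of the participating agents, with the input headings, that has the following property. In three steps, at a cost equal to the price, the agents reach an aligned state with the output heading and mutual distances at least $r$.*

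***Proof.*** For a turn, place the agents at vertices of a regular pentagon of circumradius $r$. Its sides are longer than $r$. Put the shill at the center for one step and use (3) with $d=1$.

For the merges the shill is idle. After a rotation and a reflection we may assume $b=0$ and $a=h>0$.

For a pair merge, choose the initial state so that $x_B(1)-x_A(1)=ir$. Each step back in time adds $v(e^{ih}-1)$ to this difference, so the state at time 0 is incoming. From time 2 on, both headings are $h/2$ and the distance is $r$.

For a triple merge, prescribe the equilateral triangle

$$x_A(2)=0,\qquad x_B(2)=ir,\qquad x_C(2)=re^{i\pi/6}.$$

Define the positions at time 1 by stepping back with the headings $a',b',c'$. Define all earlier positions by stepping back with $a,b,c$. It suffices to show that the neighbor graph is the path $B$–$A$–$C$ at time 1 and has no edges at times $t\le0$. Indeed, (1) then reproduces this trajectory, and at time 3 the agents form the same triangle with the common heading $F(a,b,c)$.

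Let $w$ be $x_B-x_A$ or $x_C-x_A$, and let $(\vartheta,\vartheta')$ be $(b,b')$ or $(c,c')$ accordingly. Then $|w(2)|=r$ and $\operatorname{Im}w(2)\ge r/2$. Moreover,

$$w(1)=w(2)-iv(\vartheta'-a')+O(h^2),\qquad w(0)=w(1)+iv(a-\vartheta)+O(h^2),$$

with errors uniform in $\kappa$. Up to $O(h^2)$,

$$b'-a'=\frac{(1-2\kappa)h}{6},\qquad c'-a'=\frac{(1+\kappa)h}{6},$$

and both values lie in $[h/12,h/4]$. On the other hand, $a-\vartheta\ge3h/4$. Hence $|w(1)|<r<|w(0)|$ for small $h$. Each further step back adds $v(e^{ia}-e^{i\vartheta})$, which is a positive multiple of $ie^{iO(h)}$. Its inner product with $w(0)$ is positive, so $|w(t)|>r$ for all $t\le0$.

Finally let $w=x_B-x_C$, so that $w(2)=re^{5\pi i/6}$. Each step back adds $v(e^{ic'}-e^{ib'})$ or $v(e^{ic}-e^{ib})$. Since $c'>b'$ and $c>b$, both are positive multiples of vectors $ie^{iO(h)}$, and both have positive inner product with $w(2)$. So $|w(t)|>r$ for all $t\le1$. ∎

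A *program* is a finite sequence of operations that ends with all headings equal. Its price is the sum of their prices. Two agents that fly apart cannot be brought together cheaply, so a program has to be planned from its end.

***Lemma 5.*** *For every program of price $P$ and every $\varepsilon>0$, there is an incoming state with the program's initial headings from which the shill reaches an aligned, separated state with the program's final heading. This takes finite time and costs at most $P+\varepsilon$.*

***Proof.*** We use induction on the number of operations. If there are none, any separated state will do.

Suppose the first operation changes the heading vector $\theta$ into $\theta'$, giving the agents of a set $J$ the heading $\psi$. Let $(X',\theta')$ be an incoming state for the rest of the program, with tolerance $\varepsilon/2$. Let $p_j$, $j\in J$, be the initial positions from Lemma 4. Choose $R$ so that, during those three steps, these agents and the active shill stay within $R$ of the origin. For $j\notin J$ choose separated points $p_j$ such that

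$$\langle p_j,e^{i\psi}\rangle<-R-r-3v\quad\text{whenever }\theta_j=\psi.\tag{5}$$

For a large integer $T$, start with the headings $\theta$ and the positions

$$x_j(0)=p_j-Tv\,e^{i\theta'_j}\qquad(1\le j\le n).$$

*This state is incoming.* Pairs within $J$ are covered by Lemma 4. Pairs outside $J$ with equal headings keep a constant distance greater than $r$. For any other pair, let $j\notin J$ be one member and $k$ the other. Then

$$\langle x_k(0)-x_j(0),e^{i\theta_j}\rangle=\langle p_k-p_j,e^{i\theta_j}\rangle+Tv\bigl(1-\cos(\theta'_k-\theta_j)\bigr)>r.$$

If $\theta'_k\ne\theta_j$, this holds for large $T$. Otherwise $k\in J$ and $\theta_j=\psi$, and it follows from (5). The inner product does not decrease as the agents are traced backward along straight lines.

*The first operation runs undisturbed.* Agents with different values of $\theta'$ are at distances of order $T$. By (5), the agents outside $J$ with heading $\psi$ stay out of range of $J$ and of the shill for three steps. At time 3 the headings are $\theta'$ and

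$$x_j(3)=w_j-Tv\,e^{i\theta'_j},$$

where the $w_j$ do not depend on $T$. Within each class the distances are at least $r$.

*The state $(X',\theta')$ can now be reached.* Use the moving coordinates $z_j(t)=x_j(t)+(T+3-t)v\,e^{i\theta'_j}$, in which $z_j(3)=w_j$. Fix a large integer $\tau$, independent of $T$. Apply Lemma 3, suitably rotated, to one class after another. It moves each $z_j$ to $X'_j-\tau v\,e^{i\theta'_j}$, at total cost less than $\varepsilon/2$.

These maneuvers and their duration do not depend on $T$. For large $T$ they therefore end before time $T$, and different classes stay more than $2r$ apart throughout. Afterwards,

$$x_j(t)=X'_j-(T+3+\tau-t)\,v\,e^{i\theta'_j}.$$

Since $(X',\theta')$ is incoming, the agents fly freely and reach it at time $T+3+\tau$. ∎

***Proof of Lemma 2.*** We may assume that the heading is 0 and $\gamma>0$. It suffices to find a program that turns the constant vector 0 into the constant vector $\gamma$ at a price strictly below $\frac{10}{3}\gamma$. Lemma 5 then supplies an aligned, separated starting state, and Lemma 3 reaches a translate of it. Both add arbitrarily little to the cost.

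If $n\le5$, turns alone give price $2\gamma$. So let $n>5$, and put $\lambda=5/8$ and $L=\lfloor(n-5)/2\rfloor$. Five agents form level 0, and each of the levels $1,\dots,L$ consists of two agents. Give each agent at level $l$ the *mass* $\lambda^l$. If one agent is left over, give it mass $\lambda^L$. Since $\lambda^L<2\sum_{l>L}\lambda^l$, the total mass satisfies

$$M<5+2\sum_{l\ge1}\lambda^l=\frac{25}{3}.\tag{6}$$

A *link* is a set of one of two kinds:

- an agent $A$ of level $l-1$, together with the two agents $B,C$ of level $l$;
- the leftover agent, together with an agent of level $L$.

The masses in a link are in the ratio $8:5:5$ or $1:1$, and the links connect all the agents.

For a link $E$, let $\Pi_E$ replace the coordinates in $E$ by their mass-weighted mean. It is an orthogonal projection for the mass-weighted inner product on $\mathbb R^n$. A vector whose norm is preserved by the product of all the $\Pi_E$ is fixed by each of them, and so is constant. The product is therefore a strict contraction on the orthogonal complement of the constants. Hence, for any $\xi>0$, some finite list of these projections takes the indicator vector of level 0 to within $\xi$ of $5/M$ in every coordinate. Fix such a list.

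Take a small $\alpha>0$ and turn level 0 through $\alpha$, at price $2\alpha$. Then imitate the projections in the list. For a link of two agents, use a pair merge. For a link of three, do the following:

1. Merge $B$ and $C$, so that they have a common heading $b$.
2. Turn $C$ toward the heading $a$ of $A$ through $\min\{\alpha^2,|a-b|/4\}$.
3. Apply the triple merge.

A merge is skipped if its headings already agree. All headings stay in $[0,\alpha]$. By (4), each imitation differs from its projection by $O(\alpha^2)$, and its price is at most $2\alpha^2$. The projections do not increase the maximum norm, so every heading ends within $\xi\alpha+O(\alpha^2)$ of $5\alpha/M$. The implied constant depends on the list, but not on $\alpha$. Finish by turning each agent exactly to $5\alpha/M$.

This program turns the group through $5\alpha/M$ at price at most $2\alpha+2n\xi\alpha+O(\alpha^2)$. Its price per radian is at most

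$$\frac{2M}{5}\bigl(1+n\xi+O(\alpha)\bigr).$$

By (6), this is below $10/3$ if first $\xi$ and then $\alpha$ are small enough. Choose $\alpha$ so that $\gamma M/(5\alpha)$ is an integer, and repeat the program that many times. ∎

The next result shows that Theorem 1 is optimal up to a constant factor, for every list of initial headings in $[0,\pi)$. When $\Delta\le\pi/2$, the factor is at most $5/3$.

***Theorem 6.*** *Fix initial headings in $[0,\pi)$ and let $0\le Q<\min\{2\Delta,\pi\}$. There are initial positions for which the state is loose and no law of cost at most $Q$ makes all headings converge to $\pi$. If the initial headings are equal, no such law exists for any initial positions.*

***Proof.*** Choose $\delta>0$ with $\Lambda:=Q/2+n\delta<\min\{\Delta,\pi/2\}$. Put $x_j(0)=(\rho+2rj)e^{i\theta_j(0)}$. Take $\rho$ so large that the state is loose and $\rho\sin(\delta/2)>r$. Consider any law of cost at most $Q$.

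We maintain a family of closed arcs, more than $\delta$ apart. Each agent is assigned to an arc that contains all the headings it has had so far. Initially the arcs are the single points $\theta_j(0)$. Whenever two arcs are within $\delta$, we join them, adding at most $\delta$ to the total length. This happens fewer than $n$ times. We claim that, apart from joins, step $t$ adds at most $\ell(t)/2$ to the total length. The total length then never exceeds $\Lambda$.

Suppose the claim holds before time $t$. The position $x_j(t)$ is a sum of vectors whose directions lie in the arc of $j$, and one of them has length at least $\rho$. The arc is shorter than $\pi/2$. So $|x_j(t)|\ge\rho$, and the direction of $x_j(t)$ lies in the arc. Agents assigned to different arcs are thus at least $2\rho\sin(\delta/2)>2r$ apart. It follows that neighbors share an arc, and that all touched agents belong to one arc $I$.

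Untouched agents keep their headings in their arcs. So do touched agents if $\theta_0(t)\in I$. Otherwise $\theta_0(t)$ lies at most $\ell(t)$ beyond one end of $I$, and $|I|+\ell(t)\le2\Lambda<\pi$. For a touched agent $j$, the vector $u_j+u_0$ points to the midpoint of $\theta_j$ and $\theta_0$. This midpoint lies in $I$ extended by $\ell(t)/2$ at that end. Adding the directions of the other neighbors keeps the sum in the extended arc. This proves the claim.

The worst agent therefore never turns through more than $\Lambda<\Delta$. If the initial headings are equal, there is only one arc, and the positions play no part. ∎

## IV. A Second Case Study: Crowded Groups

Lemma 3 works because a slight deflection frees an agent from its neighbors. In a tight cluster it does not, and the cost grows with the size of the group.

***Theorem 7.*** *Let $n\ge4$ agents start with the heading $\pi-\Delta$, where $0<\Delta\le\pi$, at mutual distances at most $r/2$. Every law that makes their headings converge to $\pi$ costs at least*

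$$\frac n4\,\min\Bigl\{\Delta,\frac{r}{2v}\Bigr\}.$$

***Proof.*** Suppose the cost $Q$ is smaller. While all ordinary agents are mutual neighbors, let $S(t)=\sum_{j\ge1}u_j(t)$. At time $t+1$, the untouched agents have heading $\arg S(t)$, and the touched ones have a common heading $\arg S(t)+\delta_t$. Put $\delta_t=0$ if nobody is touched, and $\delta_{-1}=0$.

Assume inductively that $|\delta_{t-1}|\le2/n\le1/2$. Then $|S(t)|-1\ge n\cos(1/4)-1\ge n/2$. If the shill touches someone, its angle $\omega$ with $S(t)$ is at most $\ell(t)+|\delta_{t-1}|$. Hence

$$|\delta_t|\le\frac{|\sin\omega|}{|S(t)|-1}\le\frac2n\min\{1,\ \ell(t)+|\delta_{t-1}|\}.$$

So $D_t=\sum_{s\le t}|\delta_s|$ satisfies $D_t\le\frac2n(Q+D_t)$, which gives $D_t\le4Q/n$.

Up to time $t+1$, every mutual distance has changed by at most $vD_t<r/2$. The agents thus remain mutual neighbors, and the induction continues. Every heading stays within $4Q/n<\Delta$ of its initial value, so it cannot converge to $\pi$. ∎

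The extreme case is a *crowd*: $N$ agents with the same position and heading. They remain together forever. Alone, a crowd has cost $\Omega(N)$ by Theorem 7. A few other ordinary agents, which we call *companions*, change this.

***Theorem 8.*** *Let a crowd of $N$ agents and $K\ge1$ companions all start with the heading $\pi-\Delta$, where $0<\Delta\le\pi$.*

*(a) Suppose that $K\ge5$ and that the $K+1$ positions of the crowd and the companions are at mutual distances at least $r$. Then all headings can be made exactly $\pi$, in finite time, at cost at most*

$$\Bigl(\frac{10}{3}+\frac{2N}{5}\Bigl(\frac58\Bigr)^{\lfloor (K-5)/2\rfloor}\Bigr)\Delta .$$

*(b) For any positions, every law that makes all headings converge to $\pi$ costs at least*

$$\min\Bigl\{\frac\pi4,\ \frac{N\Delta}{2(2K+4)^{K+1}}\Bigr\}.$$

Thus cost $4\Delta$ is attainable with $K=O(\log N)$. For $\Delta<\pi/16$, it requires $K=\Omega(\log N/\log\log N)$.

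***Proof of (a).*** Treat the crowd as one body. Lemma 3 holds as before, because (3) applies for every $d$ and the deflections tend to 0. Two operations are added to Lemma 4.

- The crowd alone can be turned through a small $\delta$ at price at most $3N|\delta|$, by (3).
- The crowd, with heading $b$, can merge with a companion of heading $a$. The geometry is that of the pair merge, and the output is $\arg(e^{ia}+Ne^{ib})=(a+Nb)/(N+1)+O(|a-b|^2)$.

The proof of Lemma 5 is unchanged. In the proof of Lemma 2, arrange the companions in levels, with $L=\lfloor(K-5)/2\rfloor$. Give the crowd mass $N\lambda^L$, and link it to each agent of level $L$. The new merge imitates the projection of such a link. The final corrections cost at most $3(N+K)\xi\alpha+O(\alpha^2)$. So the price per radian is again arbitrarily close to $2M/5$, and now $M<25/3+N\lambda^L$. ∎

***Proof of (b).*** Rotate so that the initial heading is 0, and suppose the cost is $Q<\pi/4$. By induction, the ordinary headings at time $t$ are within $\sum_{s<t}\ell(s)$ of 0. Hence all headings, including that of an active shill, lie in $(-\pi/4,\pi/4)$.

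Rule (1) gives $\sum_{k\in N_j(t)}\sin(\theta_k(t)-\theta_j(t+1))=0$. Since $\frac12\le\frac{\sin x}{x}\le1$ for $|x|\le\pi/2$, the new heading is a weighted mean of the neighbors' headings. Each weight lies in $[\frac1{2d},\frac2d]$, where $d=|N_j(t)|$.

Represent the crowd by one index $*$, and add the weight of the shill to the agent's own weight. We obtain

$$\theta(t+1)=P(t)\theta(t)+e(t),$$

where $P(t)$ is stochastic, $|e_j(t)|\le\ell(t)$ for each companion $j$, and $|e_*(t)|\le2\ell(t)/N$.

Put $w=1/(2K+4)$ and $\epsilon=2K/N$. For a set $S$ of companions, write $P_j(S)=\sum_{k\in S}P_{jk}(t)$. Then $P_*(S)\le\epsilon$. Moreover, if a companion $j$ has an ordinary neighbor outside $S$, possibly itself, then

$$P_j(S)\le1-w.\tag{7}$$

Indeed, if $j$ sees the crowd, the crowd has weight at least $N/(2(N+K+1))\ge w$. If it does not, each of its neighbors has weight at least $1/(2K+2)$.

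Fix $T$. Define probability row vectors by $\mu_T=\mathbf 1_*$ and $\mu_t=\mu_{t+1}P(t)$. Since $\theta(0)=0$,

$$\theta_*(T)=\sum_{t<T}\mu_{t+1}e(t).\tag{8}$$

We bound the mass of all sets of each size at once, in the spirit of Lovász and Simonovits [10]. Set

$$g_K=0,\qquad g_{k-1}=(g_k+\epsilon)/w,\qquad b_k=g_0-g_k.$$

Then $0=b_0<b_1<\dots<b_K\le2\epsilon w^{-K}$. We claim that $\mu_t(S)\le b_{|S|}$ for every $t\le T$ and every set $S$ of companions.

The claim holds at $t=T$. Assume it at $t+1$, and let $|S|=k\ge1$. If no member of $S$ has an ordinary neighbor outside $S$ at time $t$, then $\mu_t(S)=\mu_{t+1}(S)$, because the neighbor relation is symmetric. Otherwise, let $S'$ consist of the members all of whose ordinary neighbors lie in $S$. Then $|S'|\le k-1$, and (7) applies to every companion outside $S'$. Writing $H$ for the set of all companions, we get

$$\mu_t(S)\le w\,\mu_{t+1}(S')+(1-w)\,\mu_{t+1}(H)+\epsilon\le w\,b_{k-1}+(1-w)\,b_K+\epsilon=b_k.$$

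This proves the claim. By (8),

$$|\theta_*(T)|\le Q\Bigl(b_K+\frac2N\Bigr)\le\frac{2(2K+4)^{K+1}}{N}\,Q\qquad\text{for all }T.$$

If the crowd converges to the target, the right side must be at least $\Delta$. ∎

## V. Concluding Remarks

Measured by the total deviation of the shill, the law of [1] can be improved by a factor of order $n$ on loose groups. Theorem 6 shows that no further improvement of the order is possible in the worst case. The saving comes from the local rule itself: an agent divides its attention among its neighbors, so the geometry of an encounter decides whose heading counts most.

Our law has real limitations. It uses exact knowledge of the state, free jumps, and encounters at distance exactly $r$. Its flights take place on nested time scales, and we give no useful bound on their length. We make no claim in the presence of noise. The cost (2) also ignores the shill's travel, which is a different notion of energy raised in [1].

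Three questions are left open. What is the best constant, between 2 and $10/3$, for small turns of loose groups? How does the cost grow when the time must be polynomial in $n$? Can an aligned group with bounded neighborhood sizes, but with distances well below $r$, be turned at a cost independent of $n$?
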